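# A Direct Proof that Sequential Surrogate-Knapsack Cuts Define Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glover, Sherali and Lee extend a minimal cover inequality for a zero-one knapsack polytope one coefficient at a time, by optimizing over surrogate multipliers. For integer data and a sufficiently small rounding tolerance, they prove that the resulting cut defines a facet, provided that two side conditions hold during the process. We give a short, self-contained proof that uses neither linear programming duality nor lifting theory. It shows that both side conditions are unnecessary in their setting, where no item outside the cover outweighs the heaviest item in it. For an arbitrary minimal cover, an equally short argument gives the conclusion under the two side conditions, and examples show that neither can then be dropped.

**Keywords:** surrogate-knapsack cuts, Chvátal-Gomory cuts, knapsack polytope, minimal covers, facets

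## 1. Introduction

Let $N=\{1,\dots,n\}$, and let $a_0$ and $a_j\le a_0$, $j\in N$, be positive integers. The associated knapsack polytope is

$$\mathrm{KP}\equiv \mathrm{Conv}\Big\{x\in\{0,1\}^n:\ \sum_{j\in N}a_jx_j\le a_0\Big\}. \tag{1}$$

The facets of KP that arise from minimal covers were studied by Balas [1], Hammer, Johnson and Peled [5], Padberg [8], Wolsey [9], and Balas and Zemel [2]; see [6] for a survey. A second line of work obtains cuts by rounding a surrogate constraint, that is, a nonnegative combination of the knapsack constraint and the bounds $x_j\le1$. Dietrich and Escudero [3] derive cover inequalities in this way, and Maggiorano et al. [7] give an exact separation method for such cuts.

Theorem 1 of Glover, Sherali and Lee [4] connects the two approaches by giving conditions under which a sequentially optimized surrogate cut defines a facet. Their proof is the only one known to us. At each stage, it dualizes the multiplier problem and uses complementary slackness to reach a continuous knapsack problem. It then solves this problem and its zero-one counterpart, bounds the gap between their values, and invokes the sequential lifting theorem.

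Our proof rests on an alternative concerning a single set of lightest items. Either this set fits in the knapsack, and then it supplies the required point on the cut, or it does not fit, and then it supplies multipliers that make the new coefficient positive. This settles the zero coefficients, and a simple exchange of items settles the positive ones. No optimality condition is used, and the two side conditions of [4] disappear.

Section 2 describes the process and records its elementary properties. Section 3 proves the theorem without the side conditions. Section 4, which is not needed for that proof, treats arbitrary minimal covers, and Section 5 contains closing comments.

## 2. The sequential surrogate-knapsack cut

For $T\subseteq N$, write $a(T)=\sum_{j\in T}a_j$, and similarly for other vectors. Call $T$ a *packing* if $a(T)\le a_0$, and a *cover* otherwise. Throughout, $C$ is an inclusion-minimal cover (the set $J^*$ of [4]), $c=|C|$, and

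$$0<\epsilon\le\min_{j\in N}1/a_j .$$

Since single items are packings, $c\ge2$.

The process starts with $L=C$ and $\pi_j=1$ for $j\in C$. At each stage, it selects any $t\in N-L$ and solves the following problem.

$$\text{SEP1S:}\qquad \text{Maximize}\quad u_0a_t+u_t$$

subject to

$$u_0a_0+\sum_{j\in L\cup\{t\}}u_j=c-\epsilon, \tag{2}$$

$$u_0a_j+u_j\ge\pi_j\quad\forall j\in L, \tag{3}$$

$$u_0\ge0,\qquad u_j\ge0\quad\forall j\in L\cup\{t\}.$$

The coefficient $\pi_t$ is the optimal value rounded down, and $t$ is then added to $L$. When $L=N$, the process returns the cut

$$\sum_{j\in N}\pi_jx_j\le c-1. \tag{4}$$

Let $p$ be a heaviest item of $C$. The theorem of [4] first assumes that the initial surrogate cut

$$\sum_{j\in C}x_j+\sum_{j\notin C}\lfloor a_j/a_p\rfloor x_j\le c-1,$$

numbered (19) there, is just the minimal cover inequality. This means that $a_j<a_p$ for all $j\notin C$. It then asserts that (4) defines a facet of KP under two side conditions:

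**(H1)** At every stage, SEP1S has an optimal solution with $u_t>0$.

**(H2)** At every stage except possibly the last, $\pi_t\le1$.

*Remark 1.* Integrality of the data is implicit in [4], where it is used in inequality (39). Example 3 below shows that it is necessary. Also, the sum in their equation (33) must run over $L\cup\{t\}$, as in (2) and in agreement with their dual (35), since otherwise $u_t$ is unbounded.

We need only one family of multipliers, namely that of [4, Eq. (8)] with unit coefficients. For a nonempty set $S$ with largest weight $M$, define the nonnegative numbers

$$v_0=\frac1M,\qquad v_j=1-\frac{a_j}{M}\quad\forall j\in S,\qquad v_j=0\quad\forall j\in N-S. \tag{5}$$

Substitution gives

$$v_0a_j+v_j\ge1\quad\text{if } j\in S\text{ or }a_j\ge M, \tag{6}$$

$$v_0a_0+\sum_{j\in S}v_j=|S|-\frac{a(S)-a_0}{M}. \tag{7}$$

Moreover, since the data are integers,

$$\frac{a(T)-a_0}{M}\ge\frac1M\ge\epsilon\quad\text{for every cover }T. \tag{8}$$

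These facts show that the process is well defined. At the first stage, a feasible solution is obtained by taking $S=C$ in (5) and raising $v_t$ until (2) holds. At a later stage, the previous optimum is feasible with $u_t=0$. The feasible region is compact by (2), so an optimum exists.

The cut (4) is valid. This is clear if $N=C$. Otherwise, the last optimum $u$ satisfies (3) for all $j\in N$, so every packing $T$ has $\pi(T)\le u_0a(T)+u(T)\le c-\epsilon$. Hence

$$\pi(T)\le c-1\quad\text{for every packing }T. \tag{9}$$

Call a packing *tight* if equality holds in (9). By a standard argument (compare [1, 8, 9]), to prove that (4) defines a facet it suffices to find, for each stage,

$$\text{a tight packing } T \text{ with } t\in T\subseteq L\cup\{t\}. \tag{10}$$

Indeed, list the $c$ tight packings $C-\{j\}$, $j\in C$, followed by the packings (10) in stage order. Their $n\times n$ incidence matrix is block triangular. The first diagonal block is the all-ones matrix minus the identity, whose eigenvalues $c-1$ and $-1$ are nonzero. The remaining diagonal entries equal 1. Thus (4) holds with equality at $n$ linearly independent points of KP. Since KP contains the origin and the unit vectors, it has dimension $n$, and (4) defines a facet.

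## 3. The facet theorem without side conditions

The following result contains Theorem 1 of [4]. It assumes neither (H1) nor (H2).

**Theorem 1.** *Let the data be integers, let $0<\epsilon\le\min_{j\in N}1/a_j$, and let $C$ be a minimal cover whose heaviest item $p$ satisfies $a_j\le a_p$ for all $j\notin C$. Then, for any order of the stages, the cut (4) has all $\pi_j\in\{0,1\}$ and defines a facet of KP.*

**Proof:** We verify (10) for each stage.

Suppose that $\pi_t\ge1$. Choose $q\in C-\{p\}$, and put $T=(C-\{p,q\})\cup\{t\}$. Then

$$a(T)\le a(C-\{q\})\le a_0\qquad\text{and}\qquad \pi(T)=c-2+\pi_t .$$

By (9), $\pi_t=1$ and $T$ is tight. In particular, all coefficients of (4) are 0 or 1.

Suppose that $\pi_t=0$. Let $T$ consist of the $c$ lightest items of $E=\{j\in L:\pi_j=1\}\cup\{t\}$, with ties broken arbitrarily, and take $S=T$ in (5). By (6), $v_0a_j+v_j\ge1$ for all $j\in E$. Thus $v$ satisfies (3) and has objective value at least 1. If $T$ were a cover, then (7) and (8) would give $v_0a_0+v(T)\le c-\epsilon$. Raising $v_t$ until (2) holds would then yield a feasible solution of value at least 1, contrary to $\pi_t=0$. So $T$ is a packing. By (9), its $c$ items cannot all have coefficient 1. Hence $t\in T$, and $T$ is tight. □

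*Example 1.* Take $C=\{1,2,3\}$ and $\epsilon=0.1$ for the constraint

$$2x_1+2x_2+5x_3+4x_4\le7 .$$

At the only stage, (2) and the inequalities $u_1,u_2\ge1-2u_0$ imply $3u_0+u_4\le0.9$. The solution $u_0=0.3$, $u_1=u_2=0.4$, $u_3=u_4=0$ is feasible. Hence the maximum of $4u_0+u_4$ is $1.2$, and every optimum has $u_4=0$. Condition (H1) fails, so the theorem of [4] does not apply. Theorem 1 shows that the resulting cut $x_1+x_2+x_3+x_4\le2$ nevertheless defines a facet.

## 4. Extension to arbitrary minimal covers

One may also read the opening assumption in [4] more broadly, as allowing the process to start from any minimal cover, however heavy the other items are. The multipliers (5) prove this version as well, independently of Section 3.

**Theorem 2.** *Let the data be integers, let $0<\epsilon\le\min_{j\in N}1/a_j$, and let $C$ be any minimal cover. If (H1) and (H2) hold, then (4) defines a facet of KP.*

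**Proof:** Fix a stage, and put $m=c-1-\pi_t$. Applying (9) to $\{t\}$ gives $m\ge0$. Let $S$ consist of the $m$ lightest items of $\{j\in L:\pi_j=1\}$, and put $T=S\cup\{t\}$. Since $\pi(T)=c-1$, condition (10) holds if $T$ is a packing.

Suppose instead that $T$ is a cover, so that $S$ is nonempty. Take $v$ from (5), but reset $v_t$ to the value, possibly negative, for which (2) holds. By (6) and (H2), $v$ satisfies every constraint of SEP1S except perhaps $v_t\ge0$. By (7) and (8),

$$v_0a_t+v_t=c-\epsilon-m+\frac{a(T)-a_0}{M}\ge\pi_t+1,$$

which exceeds the optimal value. Let $u$ be an optimum with $u_t>0$. For small $\delta>0$, the point $(1-\delta)u+\delta v$ is feasible and better than $u$, a contradiction. □

*Example 2 (Theorem 2 needs both side conditions).* Let $C=\{1,2,3\}$ and $\epsilon=0.1$.

(i) Change $a_4$ to 6 in Example 1. The same calculation gives the optimal value $1.8$, so $\pi_4=1$ and (H2) holds. However, item 4 fits with no other item, so its coefficient can be raised to 2. The cut does not define a facet.

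(ii) Consider the constraint

$$4x_1+4x_2+4x_3+6x_4+5x_5\le8 .$$

For $t=4$, equation (2) bounds the objective by $2.9-(4u_0+u_1)/2\le2.4$. This value is attained at $u_0=1/4$, $u_4=0.9$, with the other multipliers zero, so $\pi_4=2$. Next, for $t=5$, the objective is at most $2.9-(6u_0+u_4)/2\le1.9$. This value is attained at $u_0=1/3$, $u_5=7/30$, with the other multipliers zero, so $\pi_5=1$ and (H1) holds. Item 5 fits with no other item, so its coefficient can be raised to 2, and again the cut does not define a facet.

*Example 3 (Both theorems need integer data).* Consider $x_1+x_2+0.6x_3\le1.5$, with $C=\{1,2\}$ and $\epsilon=0.25$. The objective is at most $1.75-0.9(u_0+u_1)\le0.85$, and this value is attained at $u_0=1$, $u_1=u_2=0$, $u_3=0.25$. Both side conditions hold, but the resulting cut $x_1+x_2\le1$ is dominated by the valid inequality $x_1+x_2+x_3\le1$.

*Remark 2.* The exchange of two cover items for one outside item, used in Theorem 1, is familiar from the classical study of facets with zero-one coefficients [1, 5, 9]. Ordering the items by weight also occurs in the proof in [4], and (8) is the counterpart of its estimate (39). The last step of Theorem 2 plays the role that complementary slackness plays there. Theorem 1 needs no such step because the new item $t$ is ranked together with the old ones, which allows $v_t$ to be chosen nonnegative.

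## 5. Conclusion

The facet theorem for sequential surrogate-knapsack cuts follows from exhibiting one tight packing per stage. With integer data and $0<\epsilon\le\min_j1/a_j$, the process always yields a facet when the starting minimal cover contains a heaviest item of the knapsack. The conditions (H1) and (H2) matter only when some item outside the cover is heavier than every item in it. In that case they suffice together, and neither suffices alone.
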